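# Uniform Ekeland principles for set-valued functions and the cones that admit them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Set-valued versions of Ekeland's variational principle (EVP) attach to each starting point its own perturbation. We ask for a single perturbation $g(x)H$, with $g\ge0$ arbitrarily small in the Lipschitz norm, after which every point is dominated in Kuroiwa's sense by a minimal point. The multifunction is defined on a complete metric space and has closed epigraph. Its values lie in a Banach space ordered by a closed convex cone $K$, and $H\subset K$ is compact and convex with $0\notin H+K$. Such perturbations exist for all multifunctions with quasi bounded image if and only if $H\subset\operatorname{int}K$ and $K$ is polyhedral. They exist for all multifunctions with bounded image if and only if $H\subset\operatorname{int}K$ and the dual cone has a norm-compact base. The first equivalence holds in every complete metrizable topological vector space. In both positive cases a generic $g$ works, and the minimal points lie in a compact set.

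**Key words.** Ekeland's variational principle, set relation, domination property, polyhedral cone, well-quasi-order

**Mathematics subject classification.** 49J53, 58E30, 90C29, 06A07

## 1 Introduction

Ekeland's principle [5] turns a lower semicontinuous function which is bounded from below into one which attains its infimum. The perturbed scalar problem is then completely solved, since its minimizer is at least as good as every other point. The extensions to vector-valued functions [7], to set relations [8], [9], and to sets of perturbation directions [1], [16] give less. They provide one minimal point below one starting point. For another starting point they use another perturbation, and so they solve another problem.

The question studied here is whether one perturbation can serve all starting points. We work in the setting of Tammer and Zălinescu [16, Section 4] and answer the question for compact sets of directions.

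Throughout, $(X,d)$ is a complete metric space, $Y$ is a real Hausdorff topological vector space, and $K\subset Y$ is a closed convex cone with dual cone $K^+$. The set $H\subset K$ is nonempty, compact and convex, and $0\notin H+K$; in particular $K\ne Y$. A set is *quasi bounded* if it lies in $B+K$ for some bounded $B$. The cone $K$ is *polyhedral* if it is the intersection of finitely many closed half-spaces. If $k\in\operatorname{int}K$, then
$$S_k:=\{\varphi\in K^+\mid \varphi(k)=1\}$$
is a weak\* compact base of $K^+$, and
$$K=\{y\in Y\mid \varphi(y)\ge0\ \ \forall\varphi\in S_k\}.\tag{1}$$

We call $\Gamma:X\rightrightarrows Y$ *epi-closed* if $\{(x,y)\mid y\in\Gamma(x)+K\}$ is nonempty and closed. For a continuous $g:X\to[0,\infty)$ put
$$\Gamma_g(x):=\Gamma(x)+g(x)H .$$
Since $H$ is compact, $\Gamma_g$ is epi-closed whenever $\Gamma$ is. Kuroiwa's relation gives the preorder
$$x'\preccurlyeq_g x\iff \Gamma_g(x)\subset\Gamma_g(x')+K$$
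on $\operatorname{dom}\Gamma$. A point $\bar x$ is *minimal* if $x\preccurlyeq_g\bar x$ implies $\bar x\preccurlyeq_g x$. We say that $\Gamma_g$ has the *domination property* if for every $x_0\in\operatorname{dom}\Gamma$ there is a minimal $\bar x\preccurlyeq_g x_0$.

The statement under study is the following.

**(U)** For every $\varepsilon>0$ there is an $\varepsilon$-Lipschitz function $g:X\to[0,\varepsilon]$ such that $\Gamma_g$ has the domination property.

For comparison, [16, Th. 10] yields for each $x_0$ a point $\bar x\preccurlyeq_g x_0$ which is minimal for $g=d(\cdot,\bar x)$. Thus (U) interchanges the quantifiers on $x_0$ and $g$.

The geometry of $K$ plays no role in that theorem, but it decides whether (U) holds. The relevant conditions are:

**(P)** $H\subset\operatorname{int}K$ and $K$ is polyhedral;

**(C)** $Y$ is normed, $H\subset\operatorname{int}K$, and $S_k$ is norm compact for some (equivalently, every) $k\in\operatorname{int}K$.

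Sections 2 and 3 prove (U) for epi-closed $\Gamma$, under (P) when the image is quasi bounded and under (C) when it is bounded. Section 4 gives counterexamples in the remaining cases, for complete metrizable $Y$ and Banach $Y$ respectively. The two characterizations are Theorems 8 and 9 in Section 5.

## 2 Finite sets of approximate minimizers

In this section and the next one we assume (P) or (C). By the compactness of $H$ we may fix $k\in\operatorname{int}K$ and $\beta\ge1$ such that
$$k\le_K h\le_K\beta k\qquad\forall h\in H.\tag{2}$$
For integers $N\ge1$ set
$$B_N:=-Nk+K\ \text{ in case (P)},\qquad B_N:=\{y\mid\|y\|\le N\}\ \text{ in case (C)}.$$
A nonempty set is *admissible* if it lies in some $B_N$. This means quasi bounded in case (P) and bounded in case (C).

Call $I\subset\mathbb N^m$ an *upper set* if $I+\mathbb N^m=I$, where $0\in\mathbb N$. We use two known facts:

- there is no infinite strictly increasing sequence of upper sets (Dickson [4]);
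- every infinite family of upper sets contains two distinct members, one of which contains the other (Maclagan [14]).

By Ramsey's theorem it follows that every sequence $(I_j)$ of upper sets has indices $i<j$ with $I_j\subset I_i$.

**Lemma 1** *Assume (P) or (C). Let $\eta>0$ and let $(U_j)$ be a sequence of subsets of $B_N$. Then $U_j+\eta k\subset U_i+K$ for some $i<j$.*

Proof. In case (P) write $K=\{y\mid\varphi_l(y)\ge0,\ 1\le l\le m\}$ with $\varphi_l(k)=1$. Define
$$q:B_N\to\mathbb N^m,\qquad q(y):=\big(\lfloor(\varphi_l(y)+N)/\eta\rfloor\big)_{l\le m},$$
and $I_j:=q(U_j)+\mathbb N^m$. Take $i<j$ with $I_j\subset I_i$. For each $y\in U_j$ there is $y'\in U_i$ with $q(y')\le q(y)$. Then $\varphi_l(y')\le\varphi_l(y)+\eta$ for all $l$, and so $y+\eta k\in y'+K$.

In case (C) take an $\eta/(4N)$-net $\varphi_1,\dots,\varphi_m$ of $S_k$. Partition $B_N$ into finitely many cells on which each $\varphi_l$ oscillates by at most $\eta/2$. If $y,y'$ lie in the same cell, then $|\varphi(y-y')|\le\eta$ for all $\varphi\in S_k$, and (1) gives $y+\eta k\in y'+K$. Now choose $i<j$ such that $U_i$ and $U_j$ meet the same cells. □

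Let $\Gamma:X\rightrightarrows Y$ be epi-closed and satisfy

**(B)** $\Gamma(X)+K\ne Y$.

For $U$ admissible and $g\ge0$ bounded and continuous, define
$$\psi_{g,U}(x):=\inf\{t\in\mathbb R\mid U+tk\subset\Gamma_g(x)+K\},\qquad \mu_g(U):=\inf_X\psi_{g,U}.$$
This is the Gerstewitz-type scalarization of a set relation; see [9], [12]. We need four of its properties.

First, $\psi_{g,U}$ is lower semicontinuous, because $\Gamma_g$ is epi-closed and hence
$$\psi_{g,U}(x)\le t\iff U+tk\subset\Gamma_g(x)+K.\tag{3}$$

Second, $\mu_g(U)$ is finite. Indeed, $U\subset-Mk+K$ for some $M$ and $k\in\operatorname{int}K$, so $\psi_{g,U}<\infty$ exactly on $\operatorname{dom}\Gamma$. Take $\tilde y\notin\Gamma(X)+K$, $u\in U$, and $t_0$ with $u+t_0k\le_K\tilde y$. Then $u+t_0k\notin\Gamma_g(X)+K$, whence $\mu_g(U)\ge t_0$.

Third, directly from the definition,
$$U'+\eta k\subset U+K\ \Longrightarrow\ \psi_{g,U'}\le\psi_{g,U}+\eta.\tag{4}$$

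Fourth, for $s,s'\ge0$ we have $(s+s')H=sH+s'H$, and (2) gives $\beta sk+K\subset sH+K\subset sk+K$. Therefore, on $\operatorname{dom}\Gamma$, for nonnegative $g,g',p$,
$$\psi_{g+p,U}\ge\psi_{g,U}+p,\qquad |\psi_{g,U}-\psi_{g',U}|\le\beta\|g-g'\|_\infty.\tag{5}$$

Let $\mathcal U_N$ be the family of nonempty sets $U\subset B_N$ with $\mu_0(U)\ge-N$. Every admissible set belongs to some $\mathcal U_N$. The next lemma shows that finitely many points almost solve all the scalar problems indexed by $\mathcal U_N$.

**Lemma 2** *Assume (P) or (C), and let $\Gamma$ be epi-closed and satisfy (B). For every bounded continuous $g\ge0$, every $N$ and every $\delta>0$ there is a nonempty finite set $F\subset\operatorname{dom}\Gamma$ such that*
$$\min_F\psi_{g,U}\le\mu_g(U)+\delta\qquad\forall U\in\mathcal U_N.$$

Proof. Suppose that no such set exists. Then we can choose recursively $U_j\in\mathcal U_N$ and $x_j\in\operatorname{dom}\Gamma$ with
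$$\psi_{g,U_j}(x_i)>\mu_g(U_j)+\delta\quad(i<j),\qquad \psi_{g,U_j}(x_j)<\mu_g(U_j)+\delta/3.$$
The numbers $\mu_g(U_j)$ are at least $-N$, so they have a subsequence which is convergent or increasing. We may therefore assume that $\mu_g(U_i)\le\mu_g(U_j)+\delta/3$ whenever $i<j$.

Lemma 1 provides $i<j$ with $U_j+(\delta/3)k\subset U_i+K$. By (4),
$$\psi_{g,U_j}(x_i)\le\psi_{g,U_i}(x_i)+\delta/3<\mu_g(U_i)+2\delta/3\le\mu_g(U_j)+\delta,$$
a contradiction. □

**Remark 1** In case (P) one cannot replace Lemma 1 by a compactness argument. Take $K=\mathbb R^2_+$ and $k=(1,1)$. Measure the distance between $U$ and $U'$ by the infimum of those $\eta>0$ for which $U+\eta k\subset U'+K$ and $U'+\eta k\subset U+K$. Consider the sets $\{(1/j,a_j)\mid j\ge1\}$ with $(a_j)$ positive and increasing. On a totally bounded family of such sets each $a_j$ is bounded. By diagonalization, countably many totally bounded families cannot contain all these sets.

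## 3 Uniform variational principles of Ha's type

Let $\mathcal G$ be a closed convex cone of nonnegative functions in a Banach space of bounded continuous functions on $X$, whose norm satisfies $\|\cdot\|\ge\|\cdot\|_\infty$. We impose the condition

**(G)** for every $r>0$ there is $c>0$ such that, for every nonempty finite $F\subset X$, some $p\in\mathcal G$ with $\|p\|\le1$ vanishes on $F$ and has $\{p<c\}$ covered by finitely many balls of radius $r$.

**Remark 2** The following cones satisfy (G). In each of them the norm is $\max\{\|g\|_\infty,\operatorname{Lip}g\}$.

(a) The nonnegative bounded Lipschitz functions on $X$. Take $p:=\min\{1,d(\cdot,F)\}$ and $c:=\min\{1,r\}$.

(b) The nonnegative convex Lipschitz functions, when $X$ is a closed bounded convex subset of a Banach space. With $D:=1+\operatorname{diam}X$, take $p:=d(\cdot,\operatorname{conv}F)/D$ and $c:=r/(2D)$, and use the compactness of $\operatorname{conv}F$.

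(c) The nonnegative bounded Lipschitz $C^1$ functions, when $X$ is a Banach space with a Lipschitz $C^1$ bump function. Take such a bump $b$ with $b(0)=1$ and $b(x)=0$ for $\|x\|\ge r$. Take a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. For an even integer $q$ with $|F|^{1/q}\le2$ put
$$p(x):=c\,\theta\Big(\big(\textstyle\sum_{u\in F}b(x-u)^q\big)^{1/q}\Big),\qquad c:=1/\max\{1,\,2\operatorname{Lip}\theta\cdot\operatorname{Lip}b\}.$$

We can now prove the main positive result.

**Theorem 3** *Assume that (P) or (C) holds, that $\Gamma:X\rightrightarrows Y$ is epi-closed and satisfies (B), and that $\mathcal G$ satisfies (G). Then $\mathcal G$ contains a dense $G_\delta$ set of functions $g$ having all the following properties.*

(i) *For every admissible $U$, each minimizing sequence of $\psi_{g,U}$ has a subsequence converging to a minimizer.*

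(ii) *For every $x_0$ such that $\Gamma(x_0)$ is admissible there is a minimal point $\bar x\preccurlyeq_g x_0$.*

(iii) *The set $\Gamma_g(X)+K$ is closed.*

(iv) *If $\Gamma(X)$ is admissible, then $\Gamma_g$ has the domination property and its minimal points form a relatively compact set.*

Proof. Put
$$\Omega_N(g,\delta):=\bigcup_{U\in\mathcal U_N}\{x\mid\psi_{g,U}(x)\le\mu_g(U)+\delta\}.$$
Let $\mathcal G_{N,n}$ be the set of those $g\in\mathcal G$ for which, for some $\delta>0$, the set $\Omega_N(g,\delta)$ is covered by finitely many balls of radius $1/n$.

By (5), $\Omega_N(g',\delta/2)\subset\Omega_N(g,\delta)$ whenever $4\beta\|g-g'\|\le\delta$. Hence $\mathcal G_{N,n}$ is open in $\mathcal G$.

To prove that it is dense, fix $g\in\mathcal G$ and $s>0$. Take $c$ from (G) for $r=1/n$ and put $\delta:=sc/3$. Take $F$ from Lemma 2, take $p$ from (G) for this $F$, and set $g':=g+sp$. Since $p$ vanishes on $F$,
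$$\mu_{g'}(U)\le\mu_g(U)+\delta\qquad\forall U\in\mathcal U_N.$$
If $x\in\Omega_N(g',\delta)$, then by (5) some $U\in\mathcal U_N$ satisfies
$$\mu_g(U)+sp(x)\le\psi_{g',U}(x)\le\mu_g(U)+2\delta.$$
Thus $p(x)<c$. It follows that $g'\in\mathcal G_{N,n}$, while $\|g'-g\|\le s$.

By Baire's theorem, $\bigcap_{N,n}\mathcal G_{N,n}$ is a dense $G_\delta$ subset of $\mathcal G$. Fix $g$ in this set.

(i) Let $U\in\mathcal U_N$. For every $\delta>0$, a minimizing sequence of $\psi_{g,U}$ lies eventually in $\Omega_N(g,\delta)$. It is therefore totally bounded. Since $X$ is complete and $\psi_{g,U}$ is lower semicontinuous, a subsequence converges to a minimizer.

(ii) The set $U:=\Gamma_g(x_0)$ is admissible and $\mu_g(U)\le\psi_{g,U}(x_0)\le0$. By (i), $M:=\operatorname{argmin}\psi_{g,U}$ is nonempty and compact. By (3), every $x\in M$ satisfies $x\preccurlyeq_g x_0$.

For $x\in M$ the section $\{x'\mid x'\preccurlyeq_g x\}$ is closed. It is contained in $M$, because $x'\preccurlyeq_g x$ implies $\psi_{g,U}(x')\le\psi_{g,U}(x)$. By compactness, every chain in $M$ has a lower bound in $M$. Zorn's lemma gives a minimal element of $M$. Its section lies in $M$, so it is also minimal in $\operatorname{dom}\Gamma$.

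(iii) Let $y\in\operatorname{cl}(\Gamma_g(X)+K)$. Since $k\in\operatorname{int}K$, we have $y+tk\in\Gamma_g(X)+K$ for all $t>0$. Hence $\mu_g(\{y\})\le0$. By (i) and (3), $y\in\Gamma_g(x)+K$ for some $x$.

(iv) The domination property follows from (ii). For the second assertion we first show that
$$\bar x\text{ minimal}\ \Longrightarrow\ \Gamma_g(\bar x)\not\subset\Gamma_g(x)+tk+K\quad\forall x\in X,\ t>0.\tag{6}$$
If the inclusion held, we would have $x\preccurlyeq_g\bar x$, hence $\bar x\preccurlyeq_g x$, and so $\Gamma_g(\bar x)-tk\subset\Gamma_g(\bar x)+K$. Iterating this inclusion gives $\Gamma_g(\bar x)+K=Y$, contrary to (B).

Choose $N\ge\beta\|g\|_\infty$ with $\Gamma_g(X)\subset B_N$. Let $\bar x$ be minimal and $U:=\Gamma_g(\bar x)$. By (6), $\psi_{g,U}(\bar x)=\mu_g(U)=0$, and then (5) gives $U\in\mathcal U_N$. Hence all minimal points lie in $\bigcap_{\delta>0}\Omega_N(g,\delta)$, which is totally bounded. □

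**Remark 3** Condition (B) is necessary for (ii) as soon as one value of $\Gamma$ is admissible. If (B) fails, then $\Gamma_g(X)+K=Y$ for every bounded $g\ge0$, so every point with an admissible value is strictly dominated. When all nonempty values are admissible, there is then no minimal point at all; the necessity is claimed only for this case. Consequently, under (P), an epi-closed multifunction with quasi bounded *values* satisfies (U) if and only if it satisfies (B). No common lower bound for the values is needed.

**Remark 4** Suppose that all nonempty values of $\Gamma$ are admissible. Then (ii) and (iii) give
$$\operatorname{cl}\big(\Gamma_g(X)+K\big)=\bigcup_{\bar x\text{ minimal}}\big(\Gamma_g(\bar x)+K\big).$$
So the minimal points attain the infimum of $\Gamma_g$ in the lattice of closed upper sets, which is the solution concept of [13]. If, in addition, $\dim Y<\infty$, $K$ is pointed and $\Gamma(X)$ is admissible, then the lower sections of the closed set $\Gamma_g(X)+K$ are compact. In that case the same $g$ also gives the domination property in Pareto's sense.

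As in the classical EVP, the solutions can be localized. The $\varepsilon$-minimizer is now replaced by a finite set.

**Corollary 4** *Assume that (P) or (C) holds, that $\Gamma$ is epi-closed, and that $\Gamma(X)$ is admissible. For every $\varepsilon>0$ there is a finite set $F\subset\operatorname{dom}\Gamma$ such that*
$$\forall x\in X\ \ \exists u\in F:\quad\Gamma(x)+\varepsilon H\subset\Gamma(u)+K.$$
*For every such $F$, every $\lambda>0$ and every $\varepsilon'>\varepsilon$, there is an $(\varepsilon'/\lambda)$-Lipschitz function $g:X\to[0,\varepsilon']$ such that (i)–(iv) hold and every minimal point $\bar x$ satisfies $d(\bar x,F)<\lambda$.*

Proof. If no such $F$ existed, (2) would give a sequence $(x_j)$ with $\Gamma(x_j)+\varepsilon k\not\subset\Gamma(x_i)+K$ for all $i<j$. This contradicts Lemma 1.

Condition (B) holds because $\Gamma(X)$ is admissible. Fix $a\in(\varepsilon,\varepsilon')$ and put $g_0:=a\min\{1,d(\cdot,F)/\lambda\}$. Choose $\eta>0$ with
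$$\eta\le(\varepsilon'-a)\min\{1,1/\lambda\},\qquad t:=a-\varepsilon-(1+\beta)\eta>0.$$
By Theorem 3 and Remark 2(a), there is $g\ge0$ satisfying (i)–(iv) with $\|g-g_0\|\le\eta$. It has the required bounds.

Let $x\in\operatorname{dom}\Gamma$ with $d(x,F)\ge\lambda$, and let $u\in F$ correspond to $x$. Since $g(x)\ge a-\eta$ and $g(u)\le\eta$, we obtain from (2) that
$$\Gamma_g(x)\subset\Gamma(u)+(a-\eta-\varepsilon)k+K\subset\Gamma_g(u)+tk+K.$$
By (6), $x$ is not minimal. □

## 4 Cones and directions for which the uniform principle fails

We no longer assume (P) or (C). The first obstruction is a one-parameter family of sets which remain incomparable after a translation of fixed size.

**Lemma 5** *Assume that $Y$ is completely metrizable and that (P) fails. Then there exist $h\in H$ and an epi-closed $\Lambda:[0,1]\rightrightarrows Y$, with nonempty values and quasi bounded image, such that*
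$$\Lambda(t)+3h\not\subset\Lambda(t')+K\qquad\text{whenever }t\ne t'.\tag{7}$$
*If $H\not\subset\operatorname{int}K$, one can take $\Lambda(t)$ to consist of two points depending continuously on $t$.*

Proof. *Case 1: some $h\in H$ is not in $\operatorname{int}K$.* There is $v\in Y$ with $nh-v\notin K$ for all $n\in\mathbb N$. Otherwise $Y=\bigcup_n(nh-K)$, and Baire's theorem gives some $e\in\operatorname{int}K$. Then $nh\in e+K$ for some $n\ge1$, which forces $h\in\operatorname{int}K$.

The vectors $h,v$ span a plane $Z$, and $K$ contains no vector $ah+bv$ with $b<0$. Since $-h\notin K$, there is a linear form $\ell$ on $Z$ which is nonnegative on $K\cap Z$ and has $\ell(h)=1$. After replacing $v$ by $v-\ell(v)h$ we have
$$K\cap Z\subset\mathbb R_+h+\mathbb R_+v.$$
Define
$$\Lambda(t):=\{4h+tv,\ (3-t)v\}.$$
If $t<t'$, the point $7h+tv$ has a smaller $v$-coordinate than both points of $\Lambda(t')$. If $t>t'$, the point $3h+(3-t)v$ has a smaller $h$-coordinate than the first point of $\Lambda(t')$ and a smaller $v$-coordinate than the second. This proves (7), and the other properties are clear.

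*Case 2: $H\subset\operatorname{int}K$ and $K$ is not polyhedral.* Fix $h\in H$ and put $S:=S_h$. By (1) and the Krein–Milman theorem, $S$ has infinitely many extreme points. Every infinite Hausdorff space has an infinite discrete subspace. So we may choose distinct extreme points $\varphi_1,\varphi_2,\dots$ forming a weak\* discrete set.

Let $D_j$ be the weak\* closed convex hull of $\{\varphi_i\mid i\ne j\}$. By Milman's converse to the Krein–Milman theorem, $\varphi_j\notin D_j$. As $\varphi_j$ is extreme in $S$, it does not belong to the compact convex set $\frac14D_j+\frac34S$. By separation there is $y_j\in Y$ with
$$\varphi_j(y_j)<\tfrac14\min_{\varphi\in D_j}\varphi(y_j)+\tfrac34\min_{\varphi\in S}\varphi(y_j).$$
Adding a multiple of $h$ to $y_j$, we make the second minimum equal to $0$. The first minimum is then positive, and we rescale $y_j$ to make it equal to $4$. Thus
$$y_j\in K,\qquad\varphi_j(y_j)<1,\qquad\varphi_i(y_j)\ge4\quad(i\ne j).$$

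Enumerate the closed subintervals of $[0,1]$ with rational endpoints as $J_1,J_2,\dots$, and define
$$\Lambda(t):=\{y\in K\mid\varphi_j(y)\ge4\text{ for every }j\text{ with }t\notin J_j\}.$$
Then $\Lambda(t)+K=\Lambda(t)\subset K$. The graph of $\Lambda$ is closed because each $J_j$ is closed. Also, $y_j\in\Lambda(t)$ whenever $t\in J_j$.

For $t\ne t'$ choose $j$ with $t\in J_j$ and $t'\notin J_j$. Then $\varphi_j(y_j+3h)<4$, so $y_j+3h\notin\Lambda(t')$. This proves (7). □

**Proposition 6** *Assume that $Y$ is completely metrizable and that (P) fails. Then there exist a closed set $X\subset\mathbb R$ and an epi-closed $\Gamma:X\rightrightarrows Y$ with quasi bounded image such that $\Gamma_g$ fails the domination property for every uniformly continuous $g:X\to[0,1]$. If $H\not\subset\operatorname{int}K$, then $\Gamma$ can be taken compact-valued and Hausdorff continuous, with bounded image.*

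Proof. Take $h$ and $\Lambda$ from Lemma 5. Let $Q_n:=\{j/n\mid j=0,1,\dots,2n\}$. The Cantor set $T\subset[0,1]$ is homeomorphic to $\prod_{n\ge1}Q_n$. Let $\tau_n:T\to Q_n$ be the coordinates of a homeomorphism. Put
$$X:=\{2n+t\mid n\ge1,\ t\in T\},\qquad\Gamma(2n+t):=\Lambda(t)+\tau_n(t)H.$$
Since each $\tau_n$ is continuous and $H$ is compact, $\Gamma$ has the stated regularity and boundedness properties.

Let $g:X\to[0,1]$ be uniformly continuous. We choose a point $t\in T$ by fixing its coordinates one after another. Suppose the first $n-1$ coordinates are fixed, and let $T_n$ be the set of points of $T$ having them. Let $\gamma_n$ be the minimum and $\omega_n$ the oscillation of $g(2n+\cdot)$ on $T_n$. Choose the $n$-th coordinate so that
$$1<\tau_n(t)+\gamma_n\le1+1/n.$$
We have $\operatorname{diam}T_n\to0$, and hence $\omega_n\to0$. Therefore the numbers $a_n:=\tau_n(t)+g(2n+t)$ satisfy
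$$1<a_n\le3,\qquad a_n\to1,\qquad\Gamma_g(2n+t)=\Lambda(t)+a_nH.$$

If $2n+t'\preccurlyeq_g2+t$, then
$$\Lambda(t)+3h\subset\Lambda(t)+a_1H+K\subset\Lambda(t')+K,$$
so $t'=t$ by (7). It remains to show that no point $2n+t$ is minimal.

Choose $n'$ with $s:=a_n-a_{n'}>0$. Then $2n'+t\preccurlyeq_g2n+t$. The reverse relation would mean that $V\subset V+sH+K$ for $V:=\Gamma_g(2n'+t)$. We exclude this by the argument used in [16, Th. 4]. Iteration gives $V\subset B+jsH+K$ for all $j\ge1$, where $B$ is a fixed bounded set. For a fixed $y\in V$ we thus find $b_j\in B$ with $(y-b_j)/(js)\in H+K$. Since $H+K$ is closed, we obtain $0\in H+K$, a contradiction. □

For bounded images and $H\subset\operatorname{int}K$ we need a different construction. A fixed point argument will compensate the perturbation exactly at infinitely many points.

**Proposition 7** *Assume that $Y$ is a Banach space, that $H\subset\operatorname{int}K$, and that (C) fails. Then there exist a separable complete metric space $X$ and a Hausdorff continuous $\Gamma:X\rightrightarrows Y$, with nonempty compact convex values and bounded image, such that $\Gamma_g$ fails the domination property for every $\frac18$-Lipschitz $g:X\to[0,\frac18]$.*

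Proof. Fix $k$ and $\beta$ as in (2), and put $S:=S_k$.

*Step 1. There are $\varphi_j\in S$ and a bounded sequence $(z_j)_{j\ge0}$ in $Y$ with*
$$\varphi_j(z_j)=-1,\qquad\varphi_i(z_j)\ge0\quad(i\ne j).\tag{8}$$

The set $S$ is weak\* compact but not norm compact. Hence there are $c>0$ and a net $(\chi_\alpha)\subset S$ converging weak\* to some $\chi$, with $\|\chi_\alpha-\chi\|\ge3c$ for all $\alpha$.

For every finite dimensional subspace $E\subset Y^*$ we have $\operatorname{dist}(\chi_\alpha-\chi,E)>c$ eventually. Otherwise, along a subnet, $\|\chi_\alpha-\chi-e_\alpha\|\le c$ with $e_\alpha\in E$ converging in norm to some $e$. Passing to the weak\* limit gives $\|e\|\le c$. Then $\limsup\|\chi_\alpha-\chi\|\le2c$ along the subnet, which is false.

We construct $\varphi_j\in S$ and $y_j\in\ker\chi$ recursively. Put $E:=\operatorname{span}\{\chi,\varphi_0,\dots,\varphi_{j-1}\}$. Choose $\varphi_j$ from the net so that $\operatorname{dist}(\varphi_j,E)>c$ and $|\varphi_j(y_i)|\le\frac12$ for $i<j$. This distance equals the norm of the restriction of $\varphi_j$ to the common kernel of $E$. So that kernel contains some $y_j$ with $\|y_j\|\le1/c$ and $\varphi_j(y_j)=1$. The vectors $z_j:=k-2y_j$ satisfy (8).

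For a nonnegative $w\in c_0$ put
$$V(w):=\operatorname{cl}\operatorname{conv}\big(\{0\}\cup\{w_jz_j\mid j\ge0\}\big).$$
This set is compact. It increases with $w$ and depends on $w$ in a Lipschitz way for the Hausdorff distance. By (8),
$$\min\varphi_j(V(w))=-w_j.\tag{9}$$

*Step 2. Definition of $\Gamma$.* Let $P$ be the closed unit ball of $c_0$, with elements $t=(t_n)_{n\ge1}$. For each $l\ge0$ take a countable locally finite continuous partition of unity on $P$ whose supports have diameter at most $2^{-l}$. Dividing by its pointwise maximum, we obtain continuous functions $\rho_{l,i}\ge0$ with the same supports and $\max_i\rho_{l,i}=1$.

Enumerate the functions $5\beta2^{-l}\rho_{l,i}$ as $w_1,w_2,\dots$. By local finiteness, $t\mapsto(w_j(t))_{j\ge1}$ is a bounded continuous map into $c_0$. Moreover,
$$t\ne t'\ \Longrightarrow\ \exists j\ge1:\ w_j(t)-w_j(t')\ge\tfrac52\beta\|t-t'\|.\tag{10}$$
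To see this, take $l$ with $2^{-l}<\|t-t'\|\le2^{1-l}$ and $i$ with $\rho_{l,i}(t)=1$. Then $\rho_{l,i}(t')=0$.

Let $X:=P\times\{1,2,\dots\}$ with the metric $\|t-t'\|+|n-n'|$. Define
$$w(t,n):=\big(1-\tfrac1n,\,w_1(t),\,w_2(t),\dots\big),\qquad\Gamma(t,n):=V(w(t,n))+(1+t_n)H.$$
Then $\Gamma$ has the stated regularity and boundedness properties. In particular, it is epi-closed.

Fix $g$ as in the statement. The function $a_n(t):=1+t_n+g(t,n)$ is $2$-Lipschitz on $P$, and
$$\Gamma_g(t,n)=V(w(t,n))+a_n(t)H.$$

*Step 3. There is $t\in P$ for which $\inf_na_n(t)$ is attained at infinitely many $n$.*

Put $L(t):=\liminf_ng(t,n)$ and $u_n(t):=L(t)-g(t,n)$. The functions $u_n$ are $\frac14$-Lipschitz, $|u_n|\le\frac18$, and $\limsup_nu_n(t)=0$ for every $t$. For a finite set $A$ of indices define $\Phi_A:P\to P$ by
$$\Phi_A(t)_n:=\begin{cases}u_n(t),&n\in A,\\ \max\{u_n(t),0\},&n\notin A.\end{cases}$$
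This map is a $\frac14$-contraction.

Start with $A_0:=\emptyset$, and let $t^j$ be the fixed point of $\Phi_{A_j}$. Obtain $A_{j+1}$ by adding to $A_j$ a new index $n$ with $|u_n(t^j)|\le2^{-j}$. Then $\|\Phi_{A_{j+1}}(t^j)-t^j\|\le2^{-j}$, and so $\|t^{j+1}-t^j\|\le\frac43\,2^{-j}$.

The limit $t\in P$ of $(t^j)$ satisfies $t_n\ge u_n(t)$ for all $n$, with equality on $\bigcup_jA_j$. Thus $a_n(t)\ge a:=1+L(t)$ for all $n$, and the set $A:=\{n\mid a_n(t)=a\}$ is infinite.

*Step 4. Failure of domination.* Fix $n\in A$ and suppose that $(t',n')\preccurlyeq_g(t,n)$. Put $m_j:=\min\varphi_j(H)$, so that $1\le m_j\le\beta$. Minimizing $\varphi_j$ over the two values of $\Gamma_g$ and using (9), we get
$$w(t,n)_j-w(t',n')_j\le m_j\big(a-a_{n'}(t')\big)\qquad\forall j\ge0.\tag{11}$$
Since $a_{n'}(t')\ge a-2\|t-t'\|$, the right-hand side is at most $2\beta\|t-t'\|$. Hence $t'=t$ by (10). Now (11) with $j=1$ gives $n'\in A$, and then with $j=0$ it gives $n'\ge n$.

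Conversely, $(t,n')\preccurlyeq_g(t,n)$ for all $n'\in A$ with $n'\ge n$, because $V$ is increasing. So, for every $n\in A$, the predecessors of $(t,n)$ are exactly the points $(t,n')$ with $n'\in A$ and $n'\ge n$. As $A$ is infinite, none of them is minimal. □

## 5 Characterization results

**Theorem 8** *Assume that $Y$ is a complete metrizable topological vector space, $K\subset Y$ is a closed convex cone, and $H\subset K$ is a nonempty compact convex set with $0\notin H+K$. The following assertions are equivalent.*

(a) *$K$ is polyhedral and $H\subset\operatorname{int}K$.*

(b) *(U) holds for every complete metric space $X$ and every epi-closed $\Gamma:X\rightrightarrows Y$ with quasi bounded values and $\Gamma(X)+K\ne Y$.*

(c) *(U) holds for every complete metric space $X$ and every epi-closed $\Gamma:X\rightrightarrows Y$ with quasi bounded image.*

(d) *(U) holds for every closed set $X\subset\mathbb R$ and every epi-closed $\Gamma:X\rightrightarrows Y$ with quasi bounded image.*

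Proof. Theorem 3(ii) and Remark 2(a) give (a)⇒(b).

For (b)⇒(c) it suffices to note that $B+K\ne Y$ for every bounded $B$. Otherwise, for $h\in H$, we would have $-jh\in B+K$ for all $j\ge1$. Dividing by $j$ and passing to the limit gives $-h\in K$, which contradicts $0\notin H+K$.

The implication (c)⇒(d) is obvious, and (d)⇒(a) follows from Proposition 6. □

**Theorem 9** *Assume that $Y$ is a Banach space, $K\subset Y$ is a closed convex cone, and $H\subset K$ is a nonempty compact convex set with $0\notin H+K$. The following assertions are equivalent.*

(a) *$H\subset\operatorname{int}K$ and $K^+$ has a norm-compact base.*

(b) *(U) holds for every complete metric space $X$ and every epi-closed $\Gamma:X\rightrightarrows Y$ with bounded values and $\Gamma(X)+K\ne Y$.*

(c) *(U) holds for every complete metric space $X$ and every epi-closed $\Gamma:X\rightrightarrows Y$ with bounded image.*

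(d) *(U) holds for every separable complete metric space $X$ and every Hausdorff continuous $\Gamma:X\rightrightarrows Y$ with nonempty compact values and bounded image.*

Proof. For $k\in\operatorname{int}K$, the continuous map $\varphi\mapsto\varphi/\varphi(k)$ carries any base of $K^+$ onto $S_k$. Hence (a) is condition (C), and (a)⇒(b) follows from Theorem 3(ii) and Remark 2(a).

The implication (b)⇒(c) is proved as in Theorem 8. We have (c)⇒(d) because the multifunctions in (d) are epi-closed.

If (a) fails, then so does (d). This follows from Proposition 6 when $H\not\subset\operatorname{int}K$, and from Proposition 7 otherwise. □

**Remark 5** For $H=\{k\}$, with $k\in\operatorname{int}K$ whenever the interior is nonempty, the two theorems give the following answers.

| Ordered space | (U) for all quasi bounded images | (U) for all bounded images |
|---|---|---|
| $\mathbb R^m$ with $\mathbb R^m_+$ | yes | yes |
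| $\mathbb R^m$, $m\ge3$, with the Lorentz cone | no | yes |
| Symmetric $m\times m$ matrices, $m\ge2$, with the semidefinite cone | no | yes |
| $C^1[0,1]$ with the pointwise order | no | yes |
| $C[0,1]$ and $L^p[0,1]$, $1\le p\le\infty$, with the usual order | no | no |

For $C^1[0,1]$, the compactness of $S_k$ comes from the compact embedding into $C[0,1]$. Theorem 8 also shows that a boundary direction is not sufficient, even for $K=\mathbb R^2_+$ and $k=(1,0)$.

## 6 Related results in the literature

The closest EVPs are those of Ha [8], Hamel and Löhne [9], and Tammer and Zălinescu [16, Ths. 9 and 10]. Later versions appear in [10], [11] and [15]. They treat one starting point at a time.

Theorem 3 does not contain these results. For instance, [16, Th. 10] allows every proper closed convex cone and cs-complete bounded sets $H$, and it concludes that $x\preccurlyeq_g\bar x$ implies $x=\bar x$. Theorem 8 shows that this generality of the cone cannot be kept in a uniform principle.

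The stronger form of minimality cannot be kept either. Take $K=\mathbb R^2_+$ and $H=\{(1,1)\}$, and let $X$ consist of two disjoint copies of $[-1,1]$, mapped by $t\mapsto(t,-2t)$ and $t\mapsto(2t,-t)$. After any sufficiently small Lipschitz perturbation the two curves are still strictly decreasing and still cross. The two preimages of the crossing point dominate each other and have no other predecessors.

The solution concept in Remark 4 is due to Heyde and Löhne [13], whose existence theorem assumes a compact domain. Theorem 3 replaces that assumption by completeness and a small perturbation.

The category argument in Theorem 3 follows the scheme of Deville, Godefroy and Zizler [3]. Versions of that scheme based on measures of noncompactness are discussed in [2], and vector-valued versions producing one efficient point are given in [6]. Generic results on vector optimization in metric spaces can be found in [18]. Topalova and Zlateva [17] perturb a convergent sequence of scalar functions simultaneously. Here one perturbation handles the whole uncountable family $\psi_{g,U}$, and under (P) it is Maclagan's theorem [14] that makes this possible.
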